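# Tight bounds for two kinds of local search in the chord version of SONET ADM minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Epstein, Levin and Menahem gave a $(\frac75+\varepsilon)$-approximation algorithm for the chord version of ADM minimization in rings, and asked whether local search helps for this version. We determine how far two kinds of local search, with exchanges of constant size, can improve the worst-case ratio of their algorithm. If local search is used to pack as many cycles as possible, the limit is exactly $\frac{35}{26}\approx1.346$. The lower bound holds whenever cycles of up to six chords may be packed, even if the remaining chords are handled optimally. If local search is used to reduce the cost of the output, the limit remains $\frac75$. In particular, their analysis is tight.

## 1 Introduction

In a SONET/WDM ring, a wavelength needs an add-drop multiplexer (ADM) at every vertex where one of its lightpaths ends. Two lightpaths of the same wavelength can share the ADM at a common endpoint. The ADM minimization problem asks for a design with as few ADMs as possible.

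**The chord version.** The input is a multiset of $m$ chords, that is, undirected edges between vertices of a ring. Every chord must be routed along one of its two arcs and given a wavelength, so that arcs of the same wavelength share no link. Call a path or a cycle of chords *valid* if its vertices are distinct and appear in cyclic order on the ring. A valid path is a *chain*. A solution amounts to a partition of the chords into chains and valid cycles, and its cost is $m$ plus the number of chains.

Călinescu and Wan [2] showed that the problem is NP-hard and obtained the ratio $\frac32$. Epstein and Levin [3] gave an algorithm whose ratio is exactly $\frac{10}{7}$. The best published ratio known to us is $\frac75+\varepsilon$, achieved by the algorithm CombEnum of Epstein, Levin and Menahem [4]. On large connected inputs it returns the better of two solutions. The first, PIM, removes valid cycles greedily and merges the other chords by matchings. The second, DDAG, routes all chords so that they avoid one link.

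In the *arc version* the routes are part of the input. For this version, Shalom and Zaks [10] replaced greedy cycle removal by the set packing local search of Hurkens and Schrijver [7]. The ratio $\frac{47}{34}+\varepsilon$ of [4] relies on the same tool. Whether local search helps for the chord version was left open in [4].

As for lower bounds, Amini, Pérennes and Sau [1] proved that traffic grooming in rings is APX-complete for every fixed grooming factor. Bad local optima for set packing are constructed in [7, 11, 8], and we borrow from this line of work the use of locally tree-like conflicts. Those examples do not transfer directly. On a ring the packed sets must be convex polygons, unintended valid cycles appear, and the cost depends on the shape of what is left unpacked.

**Our results.** In Section 2 we replace the greedy step of PIM by a local search that maximizes the number of disjoint valid cycles of at most $k$ chords, exchanging at most $t$ cycles at a time. We construct instances on which, for every $k\ge6$ and every constant $t$, the ratio approaches $\frac{35}{26}$. This remains true if the unpacked chords are partitioned optimally and DDAG tries every link. We then show that the example is the worst possible. With large constants $k$ and $t$, and ties broken in favor of covering more chords, the ratio is at most $\frac{35}{26}+\varepsilon$. This answers the question of [4] affirmatively.

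In Section 3 we consider local search on the cost itself. For every constant $t$, CombEnum may return a solution of ratio arbitrarily close to $\frac75$ that cannot be improved by repartitioning any $t$ of its chains and cycles.

As usual, the ratio of an algorithm is taken over all the choices that it leaves unspecified. Our lower bounds are unconditional, but they concern these algorithms and are not hardness results for the problem.

## 2 Local search for packing cycles

### 2.1 Preliminaries

We write OPT for an optimal solution and for its cost, and use the name of an algorithm for the cost of its output. Suppose that OPT has $N$ cycles and $C$ chains, so that $\mathrm{OPT}=m+C$.

DDAG picks a link, orients all chords clockwise so that they avoid it, and solves the resulting acyclic instance optimally. By [3] (see [4, Lemma 3]),
$$\mathrm{DDAG}\le m+2N+3C. \tag{1}$$
In this orientation, at least $out(v)-in(v)$ chains start at each vertex $v$. Hence
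$$\mathrm{DDAG}\ge m+\sum_v\max\{0,\,out(v)-in(v)\}. \tag{2}$$

Iterative Matching (IM) [2] starts with chains of one chord. It repeatedly merges pairs of chains according to a maximum matching, until no merge is possible. Any two adjacent chords can be merged, and the edges of a connected graph can be split into adjacent pairs with at most one edge left over (see the proof of [4, Lemma 4]). So on $g$ chords, IM creates at most $(g+g')/2$ chains, where $g'$ is the number of connected components with an odd number of chords. PIM removes valid cycles in arbitrary order while any exist, and then runs IM.

**Statement of the algorithm.** A *packing* is a set of chord-disjoint valid cycles. Algorithm Pack$(k,t)$ starts from the empty packing. An *exchange* removes at most $t$ cycles and adds at most $t+1$ cycles, each of at most $k$ chords, so that a packing results. An exchange is performed if it increases the number of cycles, or if it preserves this number and covers more chords. When no such exchange exists, IM is applied to the uncovered chords.

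Algorithm CombPack$(k,t)$ returns the better of Pack$(k,t)$ and DDAG. There are $O(m^2)$ exchanges, so the running time is polynomial for fixed $k$ and $t$.

**Clusters.** In our examples the ring is drawn as a circle. The vertices are placed in short disjoint intervals called *clusters*, in arbitrary order within each cluster. No chord has both ends in one cluster. Consequently, a valid cycle visits each cluster at most once.

### 2.2 The lower bound

**Theorem 1** *For every integer $t\ge1$ and every $\varepsilon>0$, there are arbitrarily large connected instances with a packing $\mathcal P$ of cycles of four or six chords, such that the following hold.*

1. *Every packing other than $\mathcal P$ that omits at most $t$ cycles of $\mathcal P$ has fewer cycles than $\mathcal P$.*
2. *Every solution containing $\mathcal P$ costs at least $(\frac{35}{26}-\varepsilon)\mathrm{OPT}$.*
3. *For every choice of the link, $\mathrm{DDAG}\ge(\frac{35}{26}-\varepsilon)\mathrm{OPT}$.*

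The chords outside $\mathcal P$ will form vertex-disjoint five-pointed stars. A star needs three chains for its five chords, which is worse than the rate of one chain per two chords in a large component. At the same time, almost all chords can be partitioned into valid cycles, each of which is blocked by two or three cycles of $\mathcal P$. The stars force short cycles in the conflict structure, so we cannot simply give this structure large girth. We describe it by a group instead.

**The index set.** Let
$$\Gamma=\langle a,b,c,d \mid c^2=d^2=1,\ ab=cd\rangle .$$
This is the amalgamated product of the free group $\Phi=\langle a,b\rangle$ and the infinite dihedral group $\Delta=\langle c,d\rangle$ over $\Phi\cap\Delta=\langle ab\rangle$. We use two standard facts about amalgams [9, Chapter I].

* The left cosets of $\Phi$ and of $\Delta$, two of them adjacent when they intersect, form a tree.
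* A nonempty product whose factors alternate between $\Phi\setminus\langle ab\rangle$ and $\Delta\setminus\langle ab\rangle$ is not the identity.

Let $\sigma:\Gamma\to\mathbb Z_2$ map $a,b$ to $0$ and $c,d$ to $1$. Fix a large integer $\lambda$, and let $R=20(t+\lambda)$. Eliminating $b$ shows that $\Gamma=\mathbb Z*\mathbb Z_2*\mathbb Z_2$, which is residually finite [6]. So $\Gamma$ has a finite quotient $G$ on which $\sigma$ is defined, and in which no nontrivial element of word length at most $R$ becomes trivial.

Split every cyclic sequence $\omega,\omega a,\omega a^2,\ldots$ in $G$ into *$a$-rows* of between $\lambda$ and $2\lambda$ consecutive elements. Define *$b$-rows* in the same way.

**The instance.** The circle has length $34$. Its clusters $0,\ldots,33$ are centered at the integer points and have diameter less than $\frac12$.

For $\omega\in G$ and $i=1,2,3$, create vertices $s_i(\omega),y_i(\omega),x_i(\omega),w_i(\omega),u_i(\omega)$. Create also one vertex for each row. We denote the vertex of the $a$-row of $\omega$ by $h_1(\omega)$, and that of its $b$-row by $h_2(\omega)$. Table 1 gives the clusters when $\sigma(\omega)=0$. When $\sigma(\omega)=1$, add $17$ modulo $34$.

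| | $s_i$ | $y_i$ | $x_i$ | $w_i$ | $h_i$ | $u_i$ |
|---|---|---|---|---|---|---|
| $i=1$ | 0 | 1 | 2 | 3 | 4 | 5 |
| $i=2$ | 6 | 7 | 8 | 9 | 10 | 11 |
| $i=3$ | 12 | 13 | 14 | 15 | – | 33 |

Table 1: The clusters of the vertices

For every $i$ and $\omega$, the instance contains the five chords of the *star*
$$\big(s_i(\omega),x_i(\omega),u_i(\omega),y_i(\omega),w_i(\omega)\big).$$
These vertices lie on the ring in the order $s,y,x,w,u$. Therefore no three consecutive chords of a star form a chain.

The remaining chords form the following cycles, which we call *rims*:
$$\begin{aligned}
Q_1(\omega)&=\big(w_1(\omega a^{-1}),\,h_1(\omega),\,u_1(\omega),\,s_2(\omega)\big),\\
Q_2(\omega)&=\big(w_2(\omega b^{-1}),\,h_2(\omega),\,u_2(\omega),\,s_3(\omega)\big),\\
Q_3(\omega)=Q_3(\omega c)&=\big(s_1(\omega),\,w_3(\omega cd),\,u_3(\omega c),\,s_1(\omega c),\,w_3(\omega d),\,u_3(\omega)\big).
\end{aligned}$$
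For $\sigma(\omega)=0$ their clusters are $(3,4,5,6)$, $(9,10,11,12)$ and $(0,15,16,17,32,33)$, so the rims are valid. Each vertex of type $s$, $w$ or $u$ lies on exactly one rim. We let $\mathcal P$ be the set of rims. The instance is connected, and $m=(15+4+4+3)|G|=26|G|$.

**The reference solution.** Table 2 lists $\frac92|G|$ cycles, whose names we call *labels*. The last column gives the rims that share a chord with each cycle. We say that these rims *block* the label.

| Label | Vertices | Clockwise lengths | Blocking rims |
|---|---|---|---|
| $A(\omega)$ | $s_1,x_1,u_1,s_2,x_2,u_2,s_3,x_3,u_3$, all at $\omega$ | 2,3,1,2,3,1,2,19,1 | $Q_1(\omega),Q_2(\omega),Q_3(\omega)$ |
| $B(\omega)$ | $s_1,w_1$ at $\omega$; $s_2,w_2$ at $\omega a$; $s_3,w_3$ at $\omega ab$ | 3,3,3,3,3,19 | $Q_1(\omega a),Q_2(\omega ab),Q_3(\omega)$ |
| $L_1(\omega)$ | $y_1,w_1,h_1,u_1$, all at $\omega$ | 2,1,1,30 | $Q_1(\omega),Q_1(\omega a)$ |
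| $L_2(\omega)$ | $y_2,w_2,h_2,u_2$, all at $\omega$ | 2,1,1,30 | $Q_2(\omega),Q_2(\omega b)$ |
| $L_3(\omega)=L_3(\omega d)$ | $y_3,w_3$ at $\omega$; $u_3,y_3,w_3$ at $\omega d$; $u_3$ at $\omega$ | 2,1,14,2,1,14 | $Q_3(\omega),Q_3(\omega d)$ |

Table 2: The reference solution. Lengths are measured between centers of clusters.

There is one exception. If $\omega$ and $\omega a$ lie in different $a$-rows, then $L_1(\omega)$ is a path of four chords from $h_1(\omega)$ to $h_1(\omega a)$. The same applies to $L_2(\omega)$ and $b$-rows. There are at most $2|G|/\lambda$ such paths. They keep their labels and blocking rims, and we split each of them into two chains.

Every chord appears exactly once in the table, and the lengths in each line sum to $34$. Thus
$$\mathrm{OPT}\le(26+4/\lambda)|G|. \tag{3}$$

**Analysis.** The instance has valid cycles that are neither rims nor listed in Table 2. We first show that they give an exchange no additional power.

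**Lemma 2** *Every valid cycle $T$ that is not a rim can be assigned a label so that $T$ shares a chord with each rim blocking this label, and chord-disjoint cycles receive different labels.*

**Proof.** We traverse $T$ clockwise, once around the ring. The graph of adjacencies between clusters is invariant under adding $17$, so we treat only one of any two symmetric cases. Recall that vertices of types $x$ and $y$ have degree two, and that $T$ cannot use three consecutive chords of a star.

*Case 1: $T$ contains some $y_i(\omega)$.* Then $T$ uses rim chords at both $u_i(\omega)$ and $w_i(\omega)$, and we assign $L_i(\omega)$. For $i=1,2$, all cycles with this label share the chords at $y_i(\omega)$.

For $i=3$, the cycle passes through the clusters $33,13,15$. It can only continue from $15$ to $16$, and it can only enter $33$ from $32$. So all cycles with label $L_3(\omega)$ contain both rim chords of $L_3(\omega)$.

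*Case 2: $T$ contains no vertex of type $y$, and no chord of a star with $i=3$.* Delete the corresponding edges from the graph of clusters. The hexagon $(0,15,16,17,32,33)$ is then a 2-connected component. So $T$ follows this hexagon, or it lies in the clusters $0,\ldots,12$.

In the second case $T$ consists of an increasing path and a chord joining its ends. Without the clusters $1$ and $7$, the only possibilities are $(3,4,5,6)$ and $(9,10,11,12)$. In all three situations $T$ is a rim, so this case does not occur.

*Case 3: $T$ contains no vertex of type $y$, and it uses a star chord at cluster $12$.* Inspecting the neighbors of each cluster shows that $T$ goes from $12$ to $0$ along one of these routes:

* (a) $12,14,33,0$;
* (b) $12,15,0$ or $12,15,16,17,32,33,0$;
* (c) $12,15,16,17$, then an increasing path to $29$, then $32,33,0$.

It then follows an increasing path from $0$ to $12$, starting at some $s_1(\tau)$. This path reaches cluster $6$ by $0,2,5,6$, by $0,3,6$, or by $0,3,4,5,6$. It thus arrives at a vertex $s_2(\tau a^j)$ with $|j|\le2\lambda$. In the same way it continues to $s_3(\tau g)$, where $g=a^jb^l$ and $|l|\le2\lambda$.

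Since $T$ closes at $s_1(\tau)$, the three routes give, respectively,
$$g=1,\qquad gdc=1,\qquad gdg'd=1,$$
where $g'$ has the same form as $g$. These words have length at most $R$, so the equations hold in $\Gamma$.

In the third equation, the fact on alternating products puts $g$ or $g'$ in $\langle ab\rangle$. Conjugation by $d$ inverts $ab$, so both lie in $\langle ab\rangle$. Hence for every route, $a^jb^l$ is a power of $ab$ in the free group $\Phi$. This leaves two possibilities.

If $j=l=0$, the route is (a) or (c), and $T$ contains the chord $u_3(\tau)s_1(\tau)$. We assign $A(\tau)$. If $j=l=1$, the route is (b) or (c), and $T$ contains the chord $s_3(\tau ab)w_3(\tau ab)$. We assign $B(\tau)$. In both cases, cycles with the same label share a chord.

Finally, $T$ passes through the three vertices of type $s$ of its label, and it uses a rim chord at each of them. The rims at these vertices are the three blocking rims. ∎

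**Lemma 3** *For $1\le n\le t$, any $n$ labels are blocked by at least $n+1$ rims altogether.*

**Proof.** We may assume that the labels are connected through common blocking rims. The indices of two labels with a common rim differ by a word of length at most $5$. So all indices involved lie in a ball of radius $5t+4$, on which $\Gamma\to G$ is injective. It is therefore enough to prove the claim when the last column of Table 2 is read in $\Gamma$.

A *track* of type $1$, $2$ or $3$ is the set of rims $Q_1(\omega)$, $Q_2(\omega)$ or $Q_3(\omega)$, where $\omega$ ranges over a left coset of $\langle a\rangle$, $\langle b\rangle$ or $\Delta$, respectively. Suppose that the chosen labels are blocked by $r$ rims, lying in $p\ge1$ tracks. The labels $L_i$ link the rims of each track into a two-way infinite path, so at most $r-p$ of them are chosen. It remains to show that at most $p-1$ labels of types $A$ and $B$ are chosen. We may assume that at least one is chosen.

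Call a left coset of $\Phi$ a *sheet*. Within a sheet, join $B(\omega)$ to $A(\omega a)$, $A(\omega ab)$ and $A(\omega)$ by edges of colors $1$, $2$ and $3$. Since $\{a,ab\}$ is a free basis of $\Phi$, the result is a 3-regular tree. The nodes of this tree that are blocked by a given track, if there are any, form a path. Its colors are $\{1,3\}$, $\{1,2\}$ or $\{2,3\}$ for a track of type $1$, $2$ or $3$. For type 3, this uses $\Phi\cap\Delta=\langle ab\rangle$.

Suppose that $n'\ge1$ nodes of the tree are chosen, and root it at one of them. Three track paths pass through the root. Every other chosen node is the highest node of the track path that avoids its parent edge. So the chosen nodes meet at least $n'+2$ tracks.

Suppose that $e$ sheets contain chosen labels of type $A$ or $B$. A track of type 1 or 2 meets a single sheet, and the incidences between sheets and tracks of type 3 form a tree. Summing over the sheets thus overcounts the tracks by at most $e-1$. Hence $p$ exceeds the number of these labels by at least $2e-(e-1)\ge2$. ∎

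**Proof of Theorem 1.** Let a packing omit $r\le t$ rims and contain $n$ other cycles. If $n\ge\max\{r,1\}$, choose $\max\{r,1\}$ of these cycles. By Lemma 2, they have distinct labels, all blocked only by omitted rims. This contradicts Lemma 3, and part 1 follows.

The $3|G|$ stars are vertex-disjoint, and each needs three chains. So a solution containing $\mathcal P$ costs at least $35|G|$. With (3), this gives part 2 for large $\lambda$.

For part 3, fix a link and order the vertices clockwise, starting just after it. In the orientation of DDAG, a reference cycle contributes $2$ to $out-in$ at its first vertex, $-2$ at its last vertex, and $0$ elsewhere.

We claim that these contributions never cancel. If $v$ were first in one reference cycle and last in another, then a clockwise arc of Table 2 entering $v$ and one leaving $v$ would both contain the link. Their total length would exceed $34$. However, the only vertices with both an entering and a leaving length greater than $3$ are those of type $u_3$, where the lengths are $19$ and $14$. So the two listed lengths sum to at most $33$ at every vertex, and the true lengths sum to less than $34$.

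There are at least $(\frac92-\frac2\lambda)|G|$ reference cycles, and at most $8|G|/\lambda$ other chords. Each of these chords lowers the sum in (2) by at most one. Thus $\mathrm{DDAG}\ge(35-12/\lambda)|G|$, and part 3 follows for large $\lambda$. The instances are arbitrarily large because $|G|>R$. ∎

For $k\ge6$, Pack may insert the rims one at a time, and by part 1 it then performs no further exchange. Thus CombPack$(k,t)$ has ratio at least $\frac{35}{26}$. Part 1 is strict and does not restrict the sizes of the new cycles. So the bound is not affected by using another secondary objective, or by taking the best of several runs with different $k\ge6$ and bounded $t$.

### 2.3 A matching upper bound

Fix $k\ge3$ and $t\ge(2k)^{k^3}$, and let $\mathcal P$ be the final packing of Pack$(k,t)$. The main task is to show that odd components of the uncovered graph force $\mathcal P$ to cover additional chords.

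**Notations.** Let $I$ be the bipartite multigraph whose *O-nodes* are the chains and cycles of OPT, and whose *P-nodes* are the cycles of $\mathcal P$. Each covered chord is an edge between the two nodes containing it.

The chords of the O-nodes in a connected component of $I$ form a *block*. The blocks partition the input, and each is a connected graph. Until the proof of Theorem 5 we consider a single block, and $I,m,N,C$ refer to this block.

Let $q$ be the number of its covered chords, and consider the connected components formed by its uncovered chords. At every vertex, the uncovered degree has the same parity as the number of ends of chains of OPT. Hence each component contains an even number of such ends, and at most $C$ components contain any.

Call a component *bad* if it contains no such end and has an odd number of chords. Let $F$ be the number of bad components. All degrees in a bad component are even. It is not a triangle, since a triangle is valid and could be added to $\mathcal P$. So it has at least five chords.

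**Lemma 4** *In every block, $q\ge2N+\frac23F-\frac{7m}{k}$.*

**Proof.** For a bad component, consider the cut formed by the chords of the block with exactly one end in its vertex set. These chords are covered, so they are edges of $I$. Every cycle crosses the cut an even number of times. So does every chain of OPT, as its ends lie outside the component. Thus the cut is an *even subgraph* of $I$, meaning that all its degrees in $I$ are even.

Each edge belongs to at most two of these cuts. Since the block is connected, a nonempty subfamily can sum to zero over $\mathbb F_2$ only if its components contain all the vertices. We obtain a linearly independent family $\mathcal G$ of even subgraphs, using each edge at most twice, with $|\mathcal G|\ge F-1$. If $C\ge1$, we take $|\mathcal G|=F$.

*Small blocks.* Suppose that $C=0$ and $m\le k$. Let $V$ be the number of P-nodes, so $q\ge2V$. Replacing all P-nodes by all O-nodes is an exchange, so $V\ge N$. This settles the case $F=0$.

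If $F\ge1$, this exchange covers more chords, and so $V\ge N+1$. Then $q-2N\ge2$. The dimension of the cycle space of $I$ gives $F-1\le q-V-N+1\le q-2N$. Hence $F\le\frac32(q-2N)$, as required.

From now on we assume that $C\ge1$ or $m>k$.

*Reducing $I$.* We delete edges and isolated nodes, maintaining $\mathcal G$ as follows. If a deleted edge lies in one member, that member is discarded. If it lies in two members, they are replaced by their sum. The family stays independent and uses each edge at most twice.

Let $\mu$ be $|\mathcal G|$ minus the number of connected components of the current graph. A bridge lies in no even subgraph, so deleting an edge lowers $\mu$ by at most one. Deleting an isolated node raises $\mu$ by one.

First delete, with their edges, all O-nodes that are chains or have more than $k$ chords. At least $N-m/k$ O-nodes remain, and all degrees are now at most $k$. Call an O-node *heavy* if its current degree is at least three. We use two *patterns*, each with a reduction.

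1. An O-node of degree one, together with its neighbor. Delete all edges at the neighbor, and then delete both nodes.
2. A cycle with at most $k$ edges and at most one heavy node. Let $o$ be its heavy node, or any of its O-nodes if none is heavy. Delete one of the two edges of the cycle at $o$.

In each round, choose a maximal family of node-disjoint patterns. If it has more than $m/k^3$ members, reduce all of them, and otherwise stop. Each reduction deletes an edge, so there are at most $k^3$ rounds.

*No O-node is isolated at the end.* Call a set of O-nodes a *violator* if it has fewer neighbors than members. Before the first round there is no violator of size at most $t$, since it would give an improving exchange. We show that a violator $X$ after a round yields a violator of size at most $2k|X|$ before it.

For each $o\in X$ that lost an edge by the second reduction, add the other O-nodes of its cycle. Add them in order, starting from the edge that $o$ kept. They have degree two, so each new node brings at most one new neighbor. The set remains a violator, and its neighborhood now includes the other end of the lost edge.

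The neighbors still missing are P-nodes deleted by the first reduction. For each of them, add the O-node of degree one that was deleted with it. The result is a violator before the round. Each member of $X$ caused at most $k/2+k$ additions, which gives the claimed size.

An isolated O-node is a violator of size one. By the choice of $t$, none exists at the end.

*Counting.* Let $q^*$, $N^*$ and $\mathcal G^*$ be the final number of edges, number of O-nodes, and family. The last maximal family of patterns has at most $m/k^2$ nodes, and every pattern contains one of them. Since degrees are at most $k$, at most $m/k$ O-nodes have degree one. Also, at most $m/k$ members of $\mathcal G^*$ meet these nodes, and at most $2m/k$ members have more than $k$ edges.

Every other member contains a cycle of length at most $k$ that is not a pattern. It therefore has at least four edges at heavy nodes. Each edge is used at most twice, so
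$$4\Big(|\mathcal G^*|-\frac{3m}k\Big)\le2\sum_{o\text{ heavy}}\deg o\le6\sum_{o\text{ heavy}}(\deg o-2)\le6\Big(q^*-2N^*+\frac mk\Big).$$
That is, $q^*-2N^*\ge\frac23|\mathcal G^*|-3m/k$.

Suppose that the first reduction was applied $j$ times, and put $x=q-q^*-2j$. Each deleted P-node originally had at least two edges, so $x\ge0$.

If $C\ge1$, then $\mu$ starts at $F-1$, and at least one node is deleted before the first round. Hence $|\mathcal G^*|\ge F-x$. If $C=0$, then $|\mathcal G^*|\ge F-x-2$ and $m>k$. In both cases $|\mathcal G^*|\ge F-x-2m/k$. Finally, $N\le N^*+j+m/k$, and so
$$q-2N\ge q^*-2N^*+x-\frac{2m}k\ge\frac23F+\frac x3-\frac{19m}{3k}. \qquad ∎$$

**Theorem 5** *For $k\ge3$ and $t\ge(2k)^{k^3}$, the approximation ratio of* CombPack$(k,t)$ *is at most $\frac{35}{26}+\frac3k$. For every $k\ge6$ and every $t$, it is at least $\frac{35}{26}$.*

**Proof.** The lower bound was shown in Section 2.2. For the upper bound, consider a block with $U=m-q$ uncovered chords. Let $C'\le C$ be the number of its uncovered components that have an odd number of chords but are not bad. Since $U\ge5F+C'$, pairing adjacent chords gives at most
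$$\frac{U+F+C'}2\le\frac9{17}\Big(U+\frac23F\Big)+\frac8{17}C'\le\frac9{17}\Big(m-2N+\frac{7m}k\Big)+\frac8{17}C$$
chains, where the last step uses Lemma 4.

The first matching of IM does at least as well as these pairings together. We sum over the blocks, and let $m,N,C$ refer to the whole input again. With (1),
$$\frac{17}{26}\,\mathrm{Pack}+\frac9{26}\,\mathrm{DDAG}\le\frac{35}{26}(m+C)+\frac{63m}{26k}\le\Big(\frac{35}{26}+\frac3k\Big)\mathrm{OPT}.$$
The better of the two solutions costs no more than this average. ∎

## 3 Local search on the cost

Call a solution *$t$-optimal* if its cost cannot be reduced by choosing at most $t$ of its chains and cycles and repartitioning their chords, with arbitrary new routes. One might hope to improve CombEnum by continuing from its output to a $t$-optimal solution. The next theorem shows that this does not lower the ratio.

**Theorem 6** *For every integer $t\ge1$ and every $\varepsilon>0$, there are arbitrarily large connected instances on which* CombEnum *may return a $t$-optimal solution of cost at least $(\frac75-\varepsilon)\mathrm{OPT}$.*

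**Proof.** *The instance.* Fix a large $K$, and $\delta>0$ with $(4K+2)\delta<\frac18$. On a circle of length one, place tiny clusters $r=0,\ldots,4K+2$ at the points $r(\frac14-\delta)$ modulo one. They form four separated groups, according to $r\bmod4$.

A *gadget of type* $j\in\{1,2\}$ has a path $v_0,\ldots,v_{4K-1}$, with $v_r$ in cluster $r$. Put $z_i=v_{j+4i}$ for $0\le i<K$, and add a new vertex $z_K$ in cluster $j+4K$. The gadget also has the valid cycle $(z_0,\ldots,z_K)$, its *rim*. For $0\le i\le K-2$, the rim chord $z_iz_{i+1}$ and the four path chords between its ends form a valid cycle, called *petal $i$*. A gadget has $5K$ chords, all but five of which lie in petals.

Take a connected $(4K-1)$-regular simple bipartite graph of girth greater than $2t$. One is obtained as a component of the bipartite double cover of a regular graph of large girth [5]. Color its edges properly with $1,\ldots,4K-1$. Replace the nodes on its two sides by gadgets of types 1 and 2. For each edge of color $r$, identify the vertices $v_r$ of its two gadgets. The rims remain vertex-disjoint, and OPT is at most $5K+5$ per gadget.

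*The output.* At an identified vertex of cluster $r$, the two path chords from cluster $r-1$ form a chain, which we call a *pair*. Both ends of a pair lie in one cluster, so it is contained in no larger chain or valid cycle. Let $S$ consist of all rims and all pairs. It has $2K-\frac12$ chains per gadget, so its ratio is at least $(7K-\frac12)/(5K+5)$.

PIM may first remove the rims. No valid cycle remains, because a cycle of path chords visits some cluster twice. The pairs form a perfect matching after which no merge is possible, so PIM may return $S$.

Let DDAG choose the link just before the group $r\equiv0$. All chords at vertices of this group are then outgoing, and there are $2K-1$ of them per gadget. Both chords at $z_K$ are outgoing as well. By (2), DDAG has at least $2K+1$ chains per gadget. So for large $K$, CombEnum may return $S$.

*Local optimality.* Let $X$ be the set of chords of at most $t$ members of $S$, and consider another partition of $X$. After discarding members common to both partitions, we may assume that $X\neq\emptyset$ and that no rim or pair reappears.

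Two chords are *joined* at a vertex if they are consecutive there in a chain or a cycle. The cost of a partition of $X$ is $2|X|$ minus its number of joins. For each vertex $v$ of $X$, we use the following quantities.

* $n(v)$ is the number of joins of the new partition at $v$.
* $\rho(v)\in\{0,1\}$ indicates that $v$ lies on a rim in $X$.
* $\iota(v)\in\{0,1\}$ indicates that the pair centered at $v$ is in $X$.
* $o(v)$ is the number of path chords of $X$ from $v$ to the cluster with the next index.
* $\pi(v)\in\{0,1\}$ indicates that $v=z_i$ in some gadget whose petal $i$ is contained in $X$.

The degree of $v$ in $X$ is $2\rho+2\iota+o$, and the saving in cost is $\sum_v(n-\rho-\iota)$.

Let $X$ contain $e$ rims and have $\kappa\ge1$ connected components. It meets at most $2t$ gadgets, so by the girth condition each of its cycles lies in one gadget. Its cycle space therefore has dimension $e+\sum_v\pi$. Since $|X|=\sum_v(\rho+o)$, we get $\sum_v(\rho+o-1-\pi)=e-\kappa$. Thus the saving equals
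$$e-\kappa+\sum_v\psi(v),\qquad\text{where }\ \psi=n-2\rho-\iota-o+1+\pi .$$
It suffices to show that $\psi\le0$ everywhere, and that each rim in $X$ has a vertex with $\psi\le-1$.

Suppose that $\rho=0$, so $\pi=0$. If $\iota=1$, then $n\le o$, as the two chords of the pair are not joined to each other. If $\iota=0$, then $n\le o-1$. In both cases $\psi\le0$.

Suppose that $\rho=1$. Then $n\le1+\iota+\lfloor o/2\rfloor$ and $\pi\le\min\{o,1\}$, so $\psi\le\pi-\lceil o/2\rceil\le0$. Moreover:

$(*)$ If $\pi(v)=0$, then $\psi(v)\le-1$, unless $o(v)=0$ and every chord of $X$ at $v$ is joined there.

Consider now a rim in $X$. If its two chords at $z_K$ are not joined, then $(*)$ applies to $z_K$. Otherwise, some new chain or cycle $T$ contains the path $z_0,z_K,z_{K-1}$. It routes $z_0z_K$ the long way around the ring, so it contains no path chord.

Let $i<K$ be the largest index at which the two rim chords are not joined to each other. It exists because the rim does not reappear. The chord $z_{i+1}z_i$ lies in $T$, so it is unjoined at $z_i$. If $\pi(z_i)=0$, then $(*)$ applies to $z_i$.

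Otherwise, let $l>i$ be the smallest index with $\pi(z_l)=0$. We have $l\le K-1$. Petal $l-1$ lies in $X$, so $\iota(z_l)=1$. The two rim chords at $z_l$ are joined to each other. Hence either $o(z_l)\ge1$, or the chords of the pair at $z_l$ are unjoined there. By $(*)$, $\psi(z_l)\le-1$.

The saving is therefore at most $-\kappa<0$, and $S$ is $t$-optimal. ∎

## 4 Conclusion

We answered the question of [4] for two kinds of local search with exchanges of constant size. Packing as many cycles as possible lowers the ratio from $\frac75$ to $\frac{35}{26}$ in the limit. Once cycles of up to six chords may be packed, no better treatment of the remaining chords lowers it further. Local search on the cost of the output of CombEnum leaves the ratio at $\frac75$.

Our examples do not cover packing objectives that give larger weights to longer cycles or that also pack chains, nor exchanges whose size grows with the input. The exact power of these variants is not determined here.

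## References

[1] O. Amini, S. Pérennes and I. Sau, Hardness and approximation of traffic grooming, *Theoretical Computer Science*, **410**, 3751-3760, 2009.

[2] G. Călinescu and P.-J. Wan, Traffic partition in WDM/SONET rings to minimize SONET ADMs, *Journal of Combinatorial Optimization*, **6**, 425-453, 2002.

[3] L. Epstein and A. Levin, The chord version for SONET ADMs minimization, *Theoretical Computer Science*, **349(3)**, 337-346, 2005.

[4] L. Epstein, A. Levin and B. Menahem, Minimization of SONET ADMs in ring networks revisited, *Computing*, **87(1-2)**, 3-19, 2010.

[5] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, **12**, 251-257, 1963.

[6] K. W. Gruenberg, Residual properties of infinite soluble groups, *Proceedings of the London Mathematical Society (3)*, **7**, 29-62, 1957.

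[7] C. A. J. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, *SIAM Journal on Discrete Mathematics*, **2(1)**, 68-72, 1989.

[8] M. Neuwohner, The limits of local search for weighted $k$-set packing, *Mathematical Programming*, **206**, 389-427, 2024.

[9] J.-P. Serre, *Trees*, Springer-Verlag, 1980.

[10] M. Shalom and S. Zaks, A $10/7+\varepsilon$ approximation for minimizing the number of ADMs in SONET rings, *IEEE/ACM Transactions on Networking*, **15(6)**, 1593-1602, 2007.

[11] M. Sviridenko and J. Ward, Large neighborhood local search for the maximum set packing problem, *Proc. ICALP 2013*; arXiv:1302.4347.
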